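\documentclass{article}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\aout}{\alpha_{\mathrm{out}}}
\newcommand{\myqed}{\hfill$\blacksquare$\par\medskip}

\title{Critical tail exponents and Patnaik-Pearson dimension for nonlinear layers with Gaussian weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how an activation function changes a heavy-tailed spectrum. A Gaussian point cloud whose singular values have Pareto tail exponent $0<\alpha<2$ is passed through one layer with Gaussian weights. In the limit of infinite size, every square-integrable activation which is not infinitely differentiable produces tail exponent exactly $2$, whatever the value of $\alpha$. This is the critical value both for the Patnaik-Pearson dimension and for Heavy-Tailed Self-Regularization. GELU preserves $\alpha$. The activations tanh, sigmoid and SiLU preserve it when $\alpha<1$, and send it to $2$ when $\alpha>1$. For ReLU we find the exact asymptotics of the variance beyond the first $n$ principal components. We deduce that, for matrices with all sides of order $d$, the Patnaik-Pearson dimension after ReLU has order $d/(\log d)^{3/\alpha}$, even when it was bounded beforehand. Finally, for arbitrary data with finite second moment, we show that each hidden layer of an infinitely wide, bias-free Gaussian ReLU network has exponent $2$ if and only if the directions of the data have infinite quantization dimension.
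\end{abstract}

\section{Introduction}

This paper concerns the effect of an activation function on the spectrum of a heavy-tailed data manifold.

In \cite{hadfield}, Hadfield defines the Patnaik-Pearson dimension of a centred data matrix with singular values $s_j$ as $\PP=(\sum s_j)^2/\sum s_j^2$. If $d$ singular values are drawn from a Pareto distribution with tail exponent $\alpha$, then $\PP$ is proportional to $d$ for $\alpha>2$, and is smaller by a power of $d$ for $\alpha<2$. He observes that this threshold is the exponent which the HTSR and SETOL theories of Martin, Mahoney and Hinrichs \cite{htsr,setol} associate with an ideally trained layer. He then follows $\PP$ through the operations of a neural network. The nonlinear operations are treated numerically. For ReLU, at sizes around $1000$, he obtains the fit
\begin{equation}\label{fit}
\tfrac1d\PP(\ReLU(X))\approx 0.89\,\big(\tfrac1d\PP(X)\big)^{0.69},
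\end{equation}
and he leaves open how generally such rules hold.

The spectrum of a nonlinear layer has been approached from several directions. In random matrix theory, Pennington and Worah \cite{pw} and Benigni and P\'ech\'e \cite{bp} find its limiting distribution for isotropic data and weights. Panigrahi, Shetty and Goyal \cite{psg} show that smooth and non-smooth activations give very different least eigenvalues for the Gram matrix that governs training.

In fixed dimension, the decay of singular values is controlled by the smoothness of the kernel, as in the classical theory of Birman and Solomyak \cite{bs}. For uniform data on the sphere $S^D$, the ReLU kernel has eigenvalues of order $j^{-1-3/D}$, see Bach \cite{bach} and Bietti and Bach \cite{bb}. Stringer et al.\ \cite{stringer} show that a differentiable representation of $D$-dimensional data has eigenvalues decaying at least as fast as $j^{-1-2/D}$. For natural images they measure a decay close to $1/j$ in the visual cortex. In Hadfield's convention, this is $\alpha=2$.

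The closest earlier work starts from data with a power-law covariance. Maloney, Roberts and Sully \cite{mrs} observe numerically that nonlinear random features extend the power law of the data. Wortsman and Loureiro \cite{wl}, for polynomial kernels, and Paquette, Xiao and Zhu \cite{pxz}, for monomial activations, prove that the exponent is inherited. As far as we know, the exponent has not been determined for the non-polynomial activations used in practice.

We show that for several of these activations the exponent is not inherited: it moves to the critical value. Let $X$ be an $N\times d$ Gaussian point cloud whose $k$th coordinate has standard deviation $\lambda_k\sim\kappa k^{-1/\alpha}$, where $0<\alpha<2$. Let $W$ be a $d\times m$ standard Gaussian matrix, with $N$ and $m$ of order $d$. After normalisation, the singular values of $\sigma(XW)$ converge to those of an operator $T_\sigma$, whose tail exponent we denote by $\aout$. Theorems \ref{thm_class} and \ref{thm_pp} give Table \ref{tab}.

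\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{$0<\alpha<1$} & \multicolumn{2}{c|}{$1<\alpha<2$}\\ \hline
Activation $\sigma$ & $\aout$ & $\PP(\sigma(XW))$ & $\aout$ & $\PP(\sigma(XW))$\\ \hline
identity, GELU & $\alpha$ & bounded & $\alpha$ & $d^{2-2/\alpha+o(1)}$\\ \hline
tanh, sigmoid, SiLU & $\alpha$ & bounded & $2$ & $d\,e^{-\Theta((\log d)^{1/\alpha})}$\\ \hline
ReLU & $2$ & $d/(\log d)^{3/\alpha}$ & $2$ & $d/(\log d)^{3/\alpha}$\\ \hline
\end{tabular}
\caption{Tail exponent, and order in probability of the Patnaik-Pearson dimension, after one Gaussian layer.}
\label{tab}
\end{table}

More generally, $\aout=2$ for every square-integrable activation which is not $C^\infty$ and, when $\alpha>1$, for every one which is not entire. For ReLU we prove the exact law (Theorem \ref{thm_relu})
\begin{equation}\label{weyl}
\sum_{j>n}s_j(T_{\ReLU})^2\sim\frac{\kappa^3\rho(0)}{3\pi}\left(\frac{h_\alpha}{\log n}\right)^{3/\alpha},
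\qquad h_\alpha=4\int_0^\infty r\,(2\sinh r)^{\alpha-2}\,dr,
\end{equation}
where $\rho$ is the limiting density of an entry of $XW$. The order $d/(\log d)^{3/\alpha}$ also holds for Hadfield's Pareto ensemble with Haar singular vectors. Consequently no power law such as (\ref{fit}) persists as $d$ grows.

The method is to decompose $\sigma$ into plane waves. The operator belonging to frequency $\omega$ can be diagonalised exactly, and it spreads its variance over roughly $\exp(h_\alpha|\kappa\omega|^\alpha)$ directions. So $n$ principal components capture the frequencies up to order $(\log n)^{1/\alpha}$, and miss the rest.

Finally, we drop the Gaussian assumption on the data. Consider any data with finite second moment, and any hidden layer of an infinitely wide, bias-free Gaussian ReLU network. We prove (Theorem \ref{thm_general})
\begin{equation}\label{dimlaw}
\frac{2D}{D+3}\le\aout\le\frac{2D}{D+2},
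\end{equation}
where $D\in[0,\infty]$ is the quantization dimension of the directions of the data. The upper bound is a form of the inequality of Stringer et al., and the lower bound is a converse to it. For these networks, the exponent is close to the critical value precisely when the intrinsic dimension is large.

\section{Preliminaries}

Throughout, $c$ and $C$ are positive constants which may change from line to line. They may depend on the sequence $(\lambda_k)$, the activation, and any parameters that have been fixed. We write $Y_d=O_P(a_d)$ if $Y_d/a_d$ is bounded in probability, and $Y_d=\Theta_P(a_d)$ if its reciprocal is too.

\subsection{Singular values and tail exponents}

{\bf Schatten norms:} For a matrix or Hilbert-Schmidt operator $A$ with singular values $s_1\ge s_2\ge\ldots$, put
$$\|A\|_p=\Big(\sum_js_j^p\Big)^{1/p},\qquad \tau_n(A)=\Big(\sum_{j>n}s_j^2\Big)^{1/2}.$$
Then $\tau_n(A)$ is the distance in $\|\cdot\|_2$ from $A$ to the operators of rank at most $n$. We use three standard facts \cite{simon,mccarthy}:
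\begin{itemize}
\item the triangle inequality for $\|\cdot\|_p^{\min(p,1)}$;
\item von Neumann's inequality $|\langle A,B\rangle|\le\sum s_j(A)s_j(B)$ for the Hilbert-Schmidt inner product;
\item Mirsky's inequality $\sum(s_j(A)-s_j(B))^2\le\|A-B\|_2^2$.
\end{itemize}
The last shows that $\|\cdot\|_p$ is lower semicontinuous for $\|\cdot\|_2$. So the triangle inequality extends to series, and for $p\ge1$ to integrals, which converge in $\|\cdot\|_2$.

\begin{lemma} For every $n\ge1$,
\begin{align}
\tau_n(A)&\le n^{1/2-1/p}\|A\|_p &&(0<p<2),\label{stechkin}\\
s_n(A)^2&\le 2\,\tau_{\lfloor n/2\rfloor}(A)^2/n,\label{single}\\
|\langle A,B\rangle|&\le\tau_n(A)\|B\|_2+n^{1/2-1/p}\|A\|_2\|B\|_p&&(p>2).\label{test}
\end{align}
\end{lemma}
{\bf Proof:} For (\ref{stechkin}), combine $\tau_n^2\le s_n^{2-p}\|A\|_p^p$ with $s_n\le n^{-1/p}\|A\|_p$. For (\ref{single}), keep the terms with $n/2<j\le n$. For (\ref{test}), split von Neumann's sum at $n$ and apply H\"older's inequality to each part. \myqed

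\begin{definition} The tail exponent of a Hilbert-Schmidt operator $A$ is
$$\alpha(A)=\inf\{p>0:\|A\|_p<\infty\}\in[0,2].$$
\end{definition}
If $s_j=j^{-1/\alpha+o(1)}$, then $\alpha(A)=\alpha$. This is the convention of \cite{hadfield}. The HTSR exponent is $1+\alpha/2$, so the value $2$ has the same meaning in both. By (\ref{stechkin}) and (\ref{single}),
\begin{equation}\label{exponent}
\frac2{\alpha(A)}-1=\liminf_{n\to\infty}\frac{\log(1/\tau_n(A)^2)}{\log n}.
\end{equation}

{\bf Patnaik-Pearson dimension:} If $H_c$ is obtained from a matrix $H$ by subtracting from each column its mean, then $\PP(H)=\|H_c\|_1^2/\|H_c\|_2^2$.

\subsection{A Gaussian point cloud passing through one layer}

Until Section \ref{sec_general}, we fix $\lambda_1\ge\lambda_2\ge\ldots>0$ with
\begin{equation}\label{lambda}
\lambda_k\sim\kappa k^{-1/\alpha},\qquad \kappa>0,\quad0<\alpha<2.
\end{equation}
Let $\gamma$ be the law of an infinite sequence of iid $N(0,1)$ variables. Draw $x^{(1)},\ldots,x^{(N)}$ and $y^{(1)},\ldots,y^{(m)}$ independently from $\gamma$, and define the data and weights by
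$$X_{ik}=\lambda_kx^{(i)}_k,\qquad W_{kj}=y^{(j)}_k,\qquad 1\le k\le d.$$
The product $XW$ is unchanged if the factors $\lambda_k$ are moved into $W$, so the heavy tail may belong to the data, the weights, or both. As $d\to\infty$, the entry $(XW)_{ij}$ converges to $t(x^{(i)},y^{(j)})$, where
$$t(x,y)=\sum_{k\ge1}\lambda_kx_ky_k .$$

{\bf The density of $t$:} Let $x,y$ be independent with law $\gamma$. Given $x$, the variable $t$ is $N(0,v)$ with $v=\sum\lambda_k^2x_k^2$. Since $v\ge\lambda_3^2(x_1^2+x_2^2+x_3^2)$, we have $\EE v^{-1}<\infty$. Hence $t$ has the bounded, positive density
\begin{equation}\label{mixture}
\rho(z)=\EE\,(2\pi v)^{-1/2}e^{-z^2/2v}.
\end{equation}
Also $\EE e^{at}=\prod(1-a^2\lambda_k^2)^{-1/2}<\infty$ for small $|a|$, so $t$ has exponentially decaying tails. Write $\hat f(\omega)=\int f(z)e^{-i\omega z}dz$. For large $|\omega|$, at least $c|\omega|^\alpha$ of the $\lambda_k$ exceed $1/|\omega|$, and so
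\begin{equation}\label{rhohat}
0<\hat\rho(\omega)=\prod_k(1+\omega^2\lambda_k^2)^{-1/2}\le Ce^{-c|\omega|^\alpha}.
\end{equation}
Thus $\rho$ is smooth, and for $\alpha>1$ it extends to an entire function.

\begin{definition} For $f\in L^2(\rho)$, let $T_f$ be the integral operator on $L^2(\gamma)$ with kernel $f(t(x,y))$. For an activation $\sigma$, put $\aout=\alpha(T_\sigma)$.
\end{definition}
Note that $\langle T_f,T_g\rangle=\EE f(t)\overline{g(t)}$. The numbers $s_j(T_\sigma)^2$ are the eigenvalues of the uncentred feature covariance at infinite width.

\section{The spectrum of a nonlinear layer}

\subsection{Plane waves}

Let $E_\omega$ be the operator with kernel $e^{i\omega t(x,y)}$, so that $\|E_\omega\|_2=1$. We diagonalise it using Mehler's formula. The one-dimensional calculation is classical, and is essentially the one that gives the entanglement entropy of two coupled oscillators \cite{srednicki}.

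\begin{lemma}\label{lem_wave} For each $p>\alpha$ with $p\ne2$, there are a locally bounded function $S_p\ge0$ and a constant $h_\alpha(p)\in(0,\infty)$ such that
$$\|E_\omega\|_p=\exp\big\{(\tfrac1p-\tfrac12)S_p(\omega)\big\},\qquad S_p(\omega)\sim h_\alpha(p)\,|\kappa\omega|^\alpha\quad\text{as }|\omega|\to\infty.$$
As $p\to2$, $h_\alpha(p)$ tends to the constant $h_\alpha$ of (\ref{weyl}).
\end{lemma}
{\bf Proof:} By complex conjugation we may take $\omega>0$. For $\theta>0$, define $q\in(0,1)$ by $\theta=q/(1-q^2)$. In one Gaussian variable, the kernel $e^{i\theta xy}$ is unitarily equivalent to the kernel $(2\pi)^{-1/2}e^{-(x^2+y^2)/4+i\theta xy}$ on $L^2(\RR)$. For the orthonormal Hermite functions $\psi_n$ and $|\zeta|<1$, Mehler's formula reads
$$\sum_{n\ge0}\zeta^n\psi_n(a)\psi_n(b)=\frac1{\sqrt{\pi(1-\zeta^2)}}\exp\frac{4\zeta ab-(1+\zeta^2)(a^2+b^2)}{2(1-\zeta^2)}.$$
Substitute $\zeta=iq$ and $(a,b)=\eta\,(x,y)$, where $\eta^2=(1+q^2)/(2-2q^2)$. This shows that our kernel equals
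$$\sqrt{1-q^2}\,\sum_{n\ge0}(iq)^n\,\eta\,\psi_n(\eta x)\psi_n(\eta y).$$
Its squared singular values therefore form the geometric distribution $(1-q^2)q^{2n}$. Its $p$-norm is $\exp\{(\frac1p-\frac12)H_p(\theta)\}$, where
$$H_p(\theta)=\frac{\frac p2\log(1-q^2)-\log(1-q^p)}{1-p/2}$$
is the R\'enyi entropy of order $p/2$ of that distribution.

If $t$ is truncated to finitely many terms, we obtain a tensor product of these operators, with $\theta=\omega\lambda_k$. The truncations converge to $E_\omega$ in $\|\cdot\|_2$, and $\sum q_k^2<\infty$. Hence the singular values of $E_\omega$ are the products $\prod_k\sqrt{1-q_k^2}\,q_k^{n_k}$ over finitely supported sequences $(n_k)$, and
$$S_p(\omega)=\sum_kH_p(\omega\lambda_k)=(\kappa\omega)^\alpha\int_0^\infty H_p\big(\omega\lambda_{\lceil u(\kappa\omega)^\alpha\rceil}\big)\,du.$$
By (\ref{lambda}), the argument of $H_p$ is at most $Cu^{-1/\alpha}$, and it tends to $u^{-1/\alpha}$. The formula for $H_p$ gives $0<H_p(\theta)\le C\log(1+\theta^{\min(p,2)})$. Since $\min(p,2)>\alpha$, dominated convergence proves the first claim, with $h_\alpha(p)=\int_0^\infty H_p(u^{-1/\alpha})du$.

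R\'enyi entropy is non-increasing in its order, and $H_p$ tends to the Shannon entropy $H_2$ as $p\to2$. So, again by dominated convergence,
$$h_\alpha(p)\to\int_0^\infty H_2(u^{-1/\alpha})\,du=\int_0^\infty\theta^{-\alpha}\,dH_2(\theta).$$
With $q=e^{-r}$ we have $\theta=1/(2\sinh r)$ and $H_2=-\log(1-e^{-2r})+2r/(e^{2r}-1)$. Thus $dH_2/dr=-4r/(2\sinh r)^2$, and the integral is $h_\alpha$. \myqed

In particular
\begin{equation}\label{four}
\|E_\omega\|_4\le Ce^{-c|\omega|^\alpha}.
\end{equation}

\subsection{Which activations preserve the tail exponent}

\begin{definition} For $0<\beta\le2$, let $G_\beta$ be the Gevrey class of smooth functions $\sigma:\RR\to\RR$ for which there is a constant $A\ge1$ with
$$|\sigma^{(k)}(z)|\le A^{k+1}(k!)^{1/\beta}(1+|z|)^A\qquad(k\ge0,\ z\in\RR).$$
\end{definition}
These classes shrink as $\beta$ increases. By Cauchy's estimates, $G_1$ contains the functions that are analytic with polynomial growth in a strip around $\RR$. Examples are tanh, the sigmoid $1/(1+e^{-z})$, and $\mathrm{SiLU}(z)=z/(1+e^{-z})$. For the standard normal density $\varphi$, Cram\'er's inequality \cite[22.14.17]{as} gives
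\begin{equation}\label{cramer}
|\varphi^{(k)}(z)|\le\sqrt{k!}\,e^{-z^2/4}.
\end{equation}
So $G_2$ contains $\mathrm{GELU}(z)=z\int_{-\infty}^z\varphi$, as well as erf and all polynomials.

The following approximation is proved in the Appendix.

\begin{lemma}\label{lem_trig} Let $\sigma\in G_\beta$. For every $L\ge1$ there is a series $F_L(z)=\sum_{l\in\mathbb Z}c_le^{i\omega_lz}$, with $\omega_l=\pi l/L$, such that
$$|c_l|\le CL^Ae^{-c|\omega_l|^\beta},\qquad\|\sigma-F_L\|_{L^2(\rho)}\le Ce^{-cL}.$$
The constants do not depend on $L$.
\end{lemma}

\begin{theorem}\label{thm_class} Assume (\ref{lambda}), and let $\sigma\in L^2(\rho)$ be real and non-constant. Functions which agree almost everywhere are identified.
\begin{enumerate}
\item If $\sigma\in G_\beta$ for some $\beta>\alpha$, then $cj^{-1/\alpha}\le s_j(T_\sigma)\le j^{-1/\alpha+o(1)}$, so $\aout=\alpha$.
\item If $\sigma\in G_\alpha$, then $\alpha\le\aout<2$.
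\item If $\aout<2$, then $\sigma\rho\in G_\alpha$ and $\sigma$ is $C^\infty$. If also $\alpha>1$, then $\sigma$ extends to an entire function.
\end{enumerate}
\end{theorem}
{\bf Proof:} We begin with the upper bounds in parts 1 and 2. In part 1, let $p\in(\alpha,2)$ be arbitrary. In part 2, put $\beta=\alpha$, and take $p$ so close to $2$ that $(\frac1p-\frac12)h_\alpha(p)\kappa^\alpha$ is less than the constant $c$ in the bound for $c_l$. In both cases Lemma \ref{lem_wave} gives
$$|c_l|\,\|E_{\omega_l}\|_p\le CL^Ae^{-c'|\omega_l|^\beta}$$
for some $c'>0$. By the triangle inequality, $\|T_{F_L}\|_p\le CL^C$. Therefore
$$s_j(T_\sigma)\le s_j(T_{F_L})+\|T_{\sigma-F_L}\|_2\le CL^Cj^{-1/p}+Ce^{-cL}.$$
Taking $L$ to be a large multiple of $\log j$ gives $s_j(T_\sigma)\le j^{-1/p+o(1)}$, as required.

For the lower bounds, note that $T_{\sigma'}\ne0$. So there are bounded real functions $f,g$ of unit norm, depending only on the first $K$ coordinates, with $b=\EE\,\sigma'(t)f(x)g(y)\ne0$. The systems $(x_kf(x))_{k>K}$ and $(y_kg(y))_{k>K}$ are orthonormal. The matrix of $T_\sigma$ between them is diagonal, because changing the signs of both $x_k$ and $y_k$ preserves $t$. Gaussian integration by parts in $x_k$ gives its diagonal entries:
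$$\EE\,\sigma(t)x_ky_kf(x)g(y)=\lambda_k\,\EE\,\sigma'(t)y_k^2f(x)g(y)=\lambda_k(b+o(1)).$$
In the last step we used that the orthogonal sequence $y_k^2-1$ tends weakly to zero. Compression does not increase singular values, so $s_j(T_\sigma)\ge cj^{-1/\alpha}$.

For part 3, (\ref{exponent}) gives $\tau_n(T_\sigma)\le Cn^{-\epsilon}$ for some $\epsilon>0$. Let $I,J$ be open intervals, and let $\rho_{I,J}$ be the density of $t$ on the event $\{x_1\in I,\ y_1\in J\}$. Apply (\ref{test}) with $p=4$ to $T_\sigma$ and the operator with kernel ${\bf 1}_I(x_1)e^{i\omega t}{\bf 1}_J(y_1)$. The Schatten norms of the latter are at most those of $E_\omega$. By (\ref{four}),
$$|\widehat{\sigma\rho_{I,J}}(\omega)|\le Cn^{-\epsilon}+Cn^{1/4}e^{-c|\omega|^\alpha}.$$
Choosing $n=\lceil e^{2c|\omega|^\alpha}\rceil$, we obtain
\begin{equation}\label{decay}
|\widehat{\sigma\rho_{I,J}}(\omega)|\le Ce^{-c'|\omega|^\alpha}.
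\end{equation}
Take $I=J=\RR$. By Fourier inversion, the $k$th derivative of $\sigma\rho$ is bounded by $C\int|\omega|^ke^{-c'|\omega|^\alpha}d\omega\le C^{k+1}(k!)^{1/\alpha}$. Hence $\sigma\rho\in G_\alpha$. Since $\rho$ is smooth and positive, $\sigma$ is smooth.

Now let $\alpha>1$. By (\ref{decay}), every $\sigma\rho_{I,J}$ extends to an entire function. In particular $\sigma=(\sigma\rho)/\rho$ is meromorphic. The density $\rho_1$ of $t-\lambda_1x_1y_1$ is entire, by the argument for (\ref{rhohat}), and so is
$$\rho_{I,J}(z)=\EE\big[\rho_1(z-\lambda_1x_1y_1){\bf 1}_I(x_1){\bf 1}_J(y_1)\big].$$
Given a complex number $z_0$, choose a real $a$ with $\rho_1(z_0-a)\ne0$. Let $I$ and $J$ be short intervals around $a/\lambda_1$ and $1$. Then $\rho_{I,J}(z_0)\neq0$, so $\sigma=(\sigma\rho_{I,J})/\rho_{I,J}$ has no pole at $z_0$. \myqed

This gives all the values of $\aout$ in Table \ref{tab}. Part 3 also gives $\aout=2$ for leaky ReLU, squared ReLU, ELU and the step function, for every $\alpha\in(0,2)$ and with any fixed bias.

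\subsection{ReLU}

\begin{theorem}\label{thm_relu} Assume (\ref{lambda}). Then, as $n\to\infty$,
$$\tau_n(T_{\ReLU})^2\sim\frac{\kappa^3\rho(0)}{3\pi}\left(\frac{h_\alpha}{\log n}\right)^{3/\alpha},\qquad s_n(T_{\ReLU})^2=n^{-1+o(1)}.$$
\end{theorem}
{\bf Proof:} Write $T=T_{\ReLU}$. We have
$$\ReLU(z)=\frac z2+\frac1\pi\int_0^\infty\frac{1-\cos\omega z}{\omega^2}\,d\omega.$$
For $\Omega\ge1$, define its high-frequency part
$$g_\Omega(z)=-\frac1\pi\int_\Omega^\infty\frac{\cos\omega z}{\omega^2}\,d\omega=\frac{g_1(\Omega z)}\Omega.$$
Then $|g_\Omega|\le1$, and Plancherel's theorem gives $\int g_\Omega^2=1/(3\pi\Omega^3)$. We claim that, as $\Omega\to\infty$,
\begin{equation}\label{energy}
\EE\,g_\Omega(t)^2\sim\frac{\rho(0)}{3\pi\Omega^3},\qquad\EE\,\ReLU(t)g_\Omega(t)\sim\frac{\rho(0)}{3\pi\Omega^3}.
\end{equation}
The first expectation is $\Omega^{-3}\int g_1(z)^2\rho(z/\Omega)dz$, and dominated convergence applies. For the second, (\ref{mixture}) gives $\int|(z\rho)''|\le C\,\EE v^{-1/2}<\infty$. Two integrations by parts and the Riemann-Lebesgue lemma then give
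$$\EE\,\ReLU(t)\cos\omega t=\int_0^\infty z\rho(z)\cos\omega z\,dz=-\frac{\rho(0)+o(1)}{\omega^2}.$$
Integrating against $-d\omega/(\pi\omega^2)$ over $\omega>\Omega$ proves (\ref{energy}).

We now approach $p=2$ from both sides, as in the R\'enyi entropy proof of the source coding theorem. Fix $0<\epsilon<1$.

For the lower bound, fix $p>2$ and define $\Omega$ by $h_\alpha(p)(\kappa\Omega)^\alpha=(1+\epsilon)\log n$. By Lemma \ref{lem_wave},
$$n^{1/2-1/p}\|T_{g_\Omega}\|_p\le n^{1/2-1/p}\sup_{\omega\ge\Omega}\|E_\omega\|_p=n^{-(1/2-1/p)\epsilon+o(1)}.$$
This is negligible compared with $\Omega^{-3}$. So (\ref{test}), applied to $T$ and $T_{g_\Omega}$, and (\ref{energy}) give
$$\tau_n(T)^2\ge(1-o(1))\frac{\rho(0)}{3\pi\Omega^3}.$$

For the upper bound, fix $\max(1,\alpha)<p<2$ and define $\Omega$ by $h_\alpha(p)(\kappa\Omega)^\alpha=(1-\epsilon)\log n$. The function $f=\ReLU-g_1$ has $f''(z)=\frac1\pi\int_0^1\cos\omega z\,d\omega$, so $f\in G_2$. Hence $\|T_f\|_p<\infty$ by Theorem \ref{thm_class}. Since $\ReLU-g_\Omega=f+(g_1-g_\Omega)$, (\ref{stechkin}) and Lemma \ref{lem_wave} give
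$$\tau_n(T-T_{g_\Omega})\le n^{1/2-1/p}\Big(\|T_f\|_p+\sup_{1\le\omega\le\Omega}\|E_\omega\|_p\Big)=n^{-(1/p-1/2)\epsilon+o(1)}.$$
Now $\tau_n(T)\le\tau_n(T-T_{g_\Omega})+\|T_{g_\Omega}\|_2$, so (\ref{energy}) gives
$$\tau_n(T)^2\le(1+o(1))\frac{\rho(0)}{3\pi\Omega^3}.$$
Letting $\epsilon\to0$ and $p\to2$ in both bounds proves the first assertion.

For the second, $s_n^2\le\|T\|_2^2/n$. On the other hand, with $n'=\lceil n^{1+\epsilon}\rceil$, the first assertion gives
$$n's_n^2\ge\tau_n^2-\tau_{n'}^2\ge c\,(\log n)^{-3/\alpha}$$
for large $n$. Since $\epsilon$ is arbitrary, the result follows. \myqed

Thus the input exponent has disappeared from the power of $n$, but it can still be read from the power of $\log n$.

\subsection{tanh, sigmoid and SiLU}

\begin{lemma}\label{lem_tanh} Let $1<\alpha<2$, and let $\sigma$ be tanh, sigmoid or SiLU. For large $n$,
$$e^{-C(\log n)^{1/\alpha}}\le\tau_n(T_\sigma)\le e^{-c(\log n)^{1/\alpha}}.$$
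\end{lemma}
{\bf Proof:} Use Lemma \ref{lem_trig} with $\beta=1$ and $L=\log n$, so that the approximation error is at most $Cn^{-c}$. Split $F_L$ at the frequency $\Omega=\epsilon(\log n)^{1/\alpha}$. The high-frequency part is uniformly bounded by $CL^Ce^{-c\Omega}$. For fixed $p\in(\alpha,2)$, the operator of the low-frequency part has $p$-norm at most $CL^Ce^{C\Omega^\alpha}$. If $\epsilon$ is small, (\ref{stechkin}) shows that its $\tau_n$ is at most $Cn^{-c}$. This proves the upper bound.

For the lower bound, every derivative of $\log\hat\rho$ of positive order is $O(1+|\omega|)$. By (\ref{rhohat}), $\hat\rho(\omega)e^{-a\omega}$ is therefore a Schwartz function, uniformly for $a$ in bounded sets. It follows that $\rho$ decays faster than any power in every horizontal strip. Since $\hat\rho>0$, it is also positive on the imaginary axis.

Let $b=\pi/2$ for tanh, and $b=\pi$ otherwise. In the strip $0\le\mathrm{Im}\,z\le2b$, the only singularity of $\sigma$ is a simple pole at $ib$, and away from it $\sigma$ grows at most linearly. Shifting the contour to $\mathrm{Im}\,z=2b$ gives, for $\omega>0$,
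$$\EE\,\sigma(t)e^{i\omega t}=2\pi i\,\mathrm{Res}_{ib}(\sigma)\,\rho(ib)\,e^{-b\omega}+O(e^{-2b\omega}).$$
By (\ref{test}) and (\ref{four}), $\tau_n(T_\sigma)\ge ce^{-b\omega}-Cn^{1/4}e^{-c\omega^\alpha}$ for large $\omega$. Take $\omega$ to be a large multiple of $(\log n)^{1/\alpha}$. The second term is then at most $1/n$, which is negligible because $\alpha>1$. \myqed

\section{Application to the Patnaik-Pearson dimension}

In this section $d\to\infty$, and $N/d$ and $m/d$ stay bounded away from $0$ and $\infty$.

\subsection{From the operator to the matrix}

For a real function $f$, let $M_f$ be the $N\times m$ matrix with entries $(Nm)^{-1/2}f(t(x^{(i)},y^{(j)}))$. Two entries are independent unless they share a row or a column. For the same reason, every square-integrable kernel $h$ satisfies
\begin{equation}\label{average}
\mathrm{Var}\Big(\frac1{Nm}\sum_{i,j}h(x^{(i)},y^{(j)})\Big)\le\Big(\frac1N+\frac1m\Big)\EE h^2.
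\end{equation}
The next lemma is a two-sample form of the usual comparison between a kernel matrix and its operator \cite{kg,rbv}.

\begin{lemma}\label{lem_sample} Let $f\in L^4(\rho)$ be real, and put $R=\EE_x\big(\EE_yf(t)^2\big)^2$. Then
\begin{equation}\label{sample}
\EE\,\tau_n(M_f)^2\le\tau_n(T_f)^2,\qquad
\EE\sum_j\big(s_j(M_f)^2-s_j(T_f)^2\big)^2\le C\Big(\frac Rd+\frac{\EE f(t)^4}{d^2}\Big),
\end{equation}
with $C$ independent of $f$. For fixed $f$ and any sequence $n=n(d)\ge1$,
\begin{equation}\label{transfer}
\tau_n(M_f)^2=\tau_n(T_f)^2+O_P\big(\sqrt{n/d}\big).
\end{equation}
\end{lemma}
{\bf Proof:} Evaluating the kernel of a best rank $n$ approximation to $T_f$ at the sample points gives a matrix of rank at most $n$. This proves the first inequality.

Let $u_i=f(t(x^{(i)},\cdot))\in L^2(\gamma)$. The operator $\frac1N\sum u_i\otimes u_i$ has mean $T_f^*T_f$, and its mean squared distance from this in $\|\cdot\|_2$ is at most $R/N$. It has the same non-zero eigenvalues as the matrix $G=\EE_y\,\xi(y)\xi(y)^T$, where $\xi(y)=N^{-1/2}(u_i(y))_{i\le N}$. Since $M_fM_f^T=\frac1m\sum_j\xi(y^{(j)})\xi(y^{(j)})^T$, and $t$ is symmetric in $x$ and $y$,
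$$\EE\|M_fM_f^T-G\|_2^2\le\frac{\EE|\xi|^4}m\le\frac1m\Big(R+\frac{\EE f(t)^4}N\Big).$$
Two applications of Mirsky's inequality give the second bound in (\ref{sample}). For (\ref{transfer}), write $\tau_n^2=\|\cdot\|_2^2-\sum_{j\le n}s_j^2$. Apply (\ref{average}) to the first term, and (\ref{sample}) with the Cauchy-Schwarz inequality to the second. \myqed

\subsection{The dimension of the output of a layer}

\begin{theorem}\label{thm_pp} Assume (\ref{lambda}), let $N$ and $m$ be of order $d$, and put $H=\sigma(XW)$.
\begin{enumerate}
\item For $\sigma=\ReLU$ and every $0<\alpha<2$,
$$\PP(H)=\Theta_P\big(d/(\log d)^{3/\alpha}\big).$$
Moreover, for fixed $0<a<1$ and $n=\lfloor d^a\rfloor$, we have $s_n(H)/s_1(H)=n^{-1/2+o(1)}$ in probability.
\item For tanh, sigmoid and SiLU, $\PP(H)=O_P(1)$ if $\alpha<1$. If $\alpha>1$, then with probability tending to one
$$d\,e^{-C(\log d)^{1/\alpha}}\le\PP(H)\le d\,e^{-c(\log d)^{1/\alpha}}.$$
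\item For the identity and GELU, $\PP(H)=O_P(1)$ if $\alpha<1$, and $\PP(H)=d^{2-2/\alpha+o(1)}$ in probability if $\alpha\ge1$.
\end{enumerate}
\end{theorem}
{\bf Proof:} Put $M=M_\sigma$ and $\widetilde M=H/\sqrt{Nm}$. All the activations are Lipschitz, and $\sum_{k>d}\lambda_k^2\le Cd^{1-2/\alpha}$. Hence
\begin{equation}\label{truncate}
\|\widetilde M-M\|_2=O_P(d^{1/2-1/\alpha}),\qquad\|\widetilde M-M\|_1=O_P(d^{1-1/\alpha}).
\end{equation}
The average of $\sigma(t(x^{(i)},y^{(j)}))$ over $i$ differs from $\EE_x\sigma(t(x,y^{(j)}))$ by $O(1/N)$ in mean square. So (\ref{average}) and (\ref{truncate}) show that $\|\widetilde M_c\|_2^2$ converges in probability to $\EE_y\mathrm{Var}_x\,\sigma(t)>0$. Centring subtracts a matrix of rank one and norm $O_P(1)$. Therefore
\begin{equation}\label{reduce}
\PP(H)=\Theta_P(1)\big(\|\widetilde M\|_1+O_P(1)\big)^2.
\end{equation}
By (\ref{single}), (\ref{sample}) and Jensen's inequality, for $1\le p<2$,
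\begin{equation}\label{upper}
\EE\|M\|_p^p\le C\sum_{j\le Cd}j^{-p/2}\,\tau_{\lfloor j/2\rfloor}(T_\sigma)^p.
\end{equation}
Take $p=1$ and insert the bounds of Theorem \ref{thm_class}, Theorem \ref{thm_relu} or Lemma \ref{lem_tanh}. With (\ref{truncate}) and (\ref{reduce}), this proves all the upper bounds on $\PP(H)$. Since $\PP\ge1$, three lower bounds remain.

{\bf ReLU:} Let $\Omega=K(\log d)^{1/\alpha}$ and $\varepsilon=\Omega^{-3/2}$. By (\ref{four}) we can fix $K$ so that $\|T_{g_\Omega}\|_4\le1/d$ for large $d$. Put $B=M_{g_\Omega}$. By (\ref{energy}) and (\ref{average}), $\langle M,B\rangle\ge c\,\varepsilon^2$ with probability tending to one. Also
$$\EE_y\,g_\Omega(t)^2\le(2\pi v)^{-1/2}\int g_\Omega^2\le v^{-1/2}\varepsilon^2,$$
so $R\le C\varepsilon^4$ for this function. The second bound in (\ref{sample}) now gives $\|B\|_4=O_P(\varepsilon d^{-1/4})$. By (\ref{upper}) and Theorem \ref{thm_relu}, $\|M\|_{3/2}=O_P(\varepsilon d^{1/6})$. Two applications of H\"older's inequality yield
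$$\langle M,B\rangle^4\le\|M\|_{4/3}^4\|B\|_4^4\le\|M\|_1\|M\|_{3/2}^3\|B\|_4^4=\|M\|_1\cdot O_P(\varepsilon^7d^{-1/2}).$$
Hence $\varepsilon\sqrt d/\|M\|_1=O_P(1)$. By (\ref{truncate}) and (\ref{reduce}), this is the required lower bound.

For $n=\lfloor d^a\rfloor$, (\ref{transfer}) and (\ref{truncate}) give $\tau_n(\widetilde M)/\tau_n(T_{\ReLU})\to1$ in probability. Also $s_1(\widetilde M)\to s_1(T_{\ReLU})>0$. The last paragraph of the proof of Theorem \ref{thm_relu}, with $a(1+\epsilon)<1$, then gives the statement about $s_n(H)$.

{\bf tanh, sigmoid and SiLU, $\alpha>1$:} Let $n=\lceil d\,e^{-K(\log d)^{1/\alpha}}\rceil$. If $K$ is large, Lemma \ref{lem_tanh} shows that the error in (\ref{transfer}) is negligible. So with probability tending to one, (\ref{stechkin}) gives
$$\|M\|_1\ge\sqrt n\,\tau_n(M)\ge\sqrt d\,e^{-C(\log d)^{1/\alpha}}.$$
We conclude by (\ref{truncate}) and (\ref{reduce}).

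{\bf Identity and GELU, $\alpha>1$:} Let $B_{ij}=(Nm)^{-1/2}\sum_{k\le d}x^{(i)}_ky^{(j)}_k$. This is a product of two normalised Gaussian matrices, so its operator norm is $O_P(1)$ \cite{vershynin}. The odd part of $\sigma(z)$ is $bz$, with $b=1$ or $b=\frac12$. By the symmetry $x\mapsto-x$, only this part contributes to $\EE\langle\widetilde M,B\rangle$, which therefore equals $b\sum_{k\le d}\lambda_k\ge c\,d^{1-1/\alpha}$. The corresponding kernel has second moment $O(d)$, so the variance is $O(1)$ by (\ref{average}). Thus $d^{1-1/\alpha}/\|\widetilde M\|_1=O_P(1)$, and (\ref{reduce}) completes the proof. \myqed

\subsection{The Pareto ensemble}

We now apply ReLU directly to a matrix from the Pareto ensemble of \cite{hadfield}, with uniformly random singular vectors.

\begin{corollary} Let $X=USV^T$ be $N\times d$, with $d\le N\le Cd$. Suppose that $U$, $S$ and $V$ are independent, that $U$ and $V$ are Haar orthogonal, and that the diagonal entries of $S$ are iid Pareto with tail exponent $0<\alpha<2$. Then part 1 of Theorem \ref{thm_pp} holds for $H=\ReLU(X)$. In particular
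$$\tfrac1d\PP(\ReLU(X))=\Theta_P\big((\log d)^{-3/\alpha}\big),\qquad\text{whereas}\qquad\tfrac1d\PP(X)=O_P(d^{-c}).$$
\end{corollary}
{\bf Proof:} Let $\Gamma_1<\Gamma_2<\ldots$ be the points of a Poisson process of unit rate. The ordered Pareto sample has the law of $((\Gamma_{d+1}/\Gamma_k)^{1/\alpha})_{k\le d}$. The assertions are invariant under positive scaling, so we may take the singular values to be $\lambda_k=\Gamma_k^{-1/\alpha}$. These satisfy (\ref{lambda}) almost surely, and it suffices to argue conditionally on them.

Let $r=\lfloor\sqrt d\rfloor$ and $Z=(x^{(i)}_k)_{i\le N,\,k\le r}$. We can realise the first $r$ columns of $U$ as $Z(Z^TZ)^{-1/2}$. All singular values of $Z/\sqrt N$ are $1+O_P(\sqrt{r/N})$ \cite{vershynin}. So these columns differ from $Z/\sqrt N$ by $O_P(d^{-1/4})$ in operator norm. Realise $V$ in the same way from the $y^{(j)}$, with $m=d$. Then
$$\|X-M_{\mathrm{id}}\|_2=O_P\big(d^{-1/4}+r^{1/2-1/\alpha}\big)=O_P(d^{-c}).$$
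Since ReLU is homogeneous and Lipschitz, $\|\ReLU(X)-M_{\ReLU}\|_2=O_P(d^{-c})$. This is all that the proof of part 1 needs from (\ref{truncate}). Finally $\|X_c\|_2=\Theta_P(1)$, and $\|X_c\|_1\le\sum_{k\le d}\lambda_k=O(d^{1/2-c})$. \myqed

\section{Application: arbitrary data and deep ReLU networks}\label{sec_general}

Let $x$ be any random vector in a real separable Hilbert space, normalised so that $\EE|x|^2=1$. An infinitely wide Gaussian ReLU layer is the map
$$\Phi(x)=\ReLU(w(x))\in L^2(w),$$
where $w$ is the centred Gaussian process with $\EE\,w(x)w(x')=\langle x,x'\rangle$. Composing $\ell$ such maps gives the $\ell$th hidden layer $\Phi^{(\ell)}$. Let $T^{(\ell)}$ be the operator sending $f$ to the random variable $\langle f,\Phi^{(\ell)}(x)\rangle$, and put $\aout=\alpha(T^{(\ell)})$. For the Gaussian point cloud, $T^{(1)}$ is $T_{\ReLU}$.

Let $\mu$ be the law of the direction $x/|x|$, weighted by $|x|^2$. For unit vectors, let $\delta(u,u')=(1-\langle u,u'\rangle^2)^{1/2}$ be the sine of the angle between them.

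\begin{definition} The quantization errors and the upper quantization dimension \cite{gl} of $\mu$ are
$$e_n=\inf_{1\le|\mathcal C|\le n}\Big(\int\delta(u,\mathcal C)^2d\mu(u)\Big)^{1/2},\qquad D=\limsup_{n\to\infty}\frac{\log n}{\log(1/e_n)}\in[0,\infty],$$
where $\mathcal C$ ranges over sets of unit vectors.
\end{definition}
If $\mu$ has a bounded density on a compact smooth manifold, then $D$ is the dimension of that manifold.

\begin{theorem}\label{thm_general} For each $\ell\ge1$ there is a constant $c_\ell>0$, depending only on $\ell$, such that for all integers $n,L\ge1$,
\begin{equation}\label{quant}
\tau_{2n}(T^{(\ell)})^2\le2e_n^2,\qquad\tau_n(T^{(\ell)})^2\ge c_\ell\left(\frac{e_{4nL}^3}{(\log4n)^{3/2}}-2^{-3(L-1)/2}\right).
\end{equation}
Consequently (\ref{dimlaw}) holds, with both bounds read as $2$ when $D=\infty$. In particular, $\aout=2$ if and only if $D=\infty$.
\end{theorem}
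{\bf Proof:} The map $\Phi^{(\ell)}$ is positively homogeneous, so we may assume that $x$ has law $\mu$. Then
$$\tau_n(T^{(\ell)})^2=\min_P\int|(1-P)\Phi^{(\ell)}(u)|^2d\mu(u),$$
where $P$ ranges over orthogonal projections of rank at most $n$. Also $\Phi^{(\ell)}$ is $1$-Lipschitz, and $\min_\pm|u\pm u'|^2\le2\delta(u,u')^2$. Projecting onto the span of $\Phi^{(\ell)}(\pm\mathcal C)$ proves the first inequality.

The projection of $\ReLU(w(x))$ onto the linear functions of $w$ is $w(x)/2$. Hence $\tau_n(T^{(\ell+1)})\ge\frac12\tau_n(T^{(\ell)})$, and it suffices to prove the second inequality for $T=T^{(1)}$. The idea that high Hermite degrees make separated points nearly orthogonal is taken from work on least eigenvalues, such as \cite{psg}.

For unit vectors, the components of $\Phi(u)$ and $\Phi(u')$ of Hermite degree $k$ have inner product $a_k^2\langle u,u'\rangle^k$. For even $k\ge2$ we have $a_k^2=((k-3)!!)^2/(2\pi\,k!)\ge ck^{-5/2}$, see \cite{dfs}. For $l\ge1$, let $\Pi_l$ be the projection onto the degrees $2^l\le k<2^{l+1}$. Write $\Pi_l\Phi(u)=\sqrt{b_l}\,\phi_l(u)$, with $|\phi_l(u)|=1$. Then
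$$b_l\ge c\,2^{-3l/2},\qquad|\langle\phi_l(u),\phi_l(u')\rangle|\le|\langle u,u'\rangle|^{2^l}\le\exp\big(-2^{l-1}\delta(u,u')^2\big).$$
Let $P_l$ be an optimal projection of rank at most $n$ for $T\Pi_l$, and put $\mathcal A_l=\{u:|P_l\phi_l(u)|^2\ge\frac12\}$. If $A$ has rank at most $n$, then so does each $A\Pi_l$, and $\|T-A\|_2^2\ge\sum_l\|(T-A)\Pi_l\|_2^2$. Therefore
\begin{equation}\label{blocks}
\tau_n(T)^2\ge\sum_l\tau_n(T\Pi_l)^2\ge\frac12\sum_lb_l\,\mu(\mathcal A_l^c).
\end{equation}

Put $r_l^2=2^{1-l}\log4n$. Suppose that $\mathcal A_l$ contained $4n+1$ points $u_i$ at mutual distances $\delta>r_l$. The Gram matrix of the $\phi_l(u_i)$ would have off-diagonal entries at most $1/(4n)$, and hence operator norm at most $2$. This would give
$$\frac{4n+1}2\le\sum_i|P_l\phi_l(u_i)|^2\le2\,\mathrm{Tr}\,P_l\le2n,$$
which is impossible. So there is a set of at most $4n$ points within distance $r_l$ of every point of $\mathcal A_l$. Let $\mathcal C$ be a non-empty set of at most $4nL$ points containing these sets for all $l\le L$. By (\ref{blocks}),
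$$\tau_n(T)^2\ge\frac c{(\log4n)^{3/2}}\int\sum_{l\le L}r_l^3\,{\bf 1}\{\delta(u,\mathcal C)>r_l\}\,d\mu(u).$$
We always have $\delta\le1<r_1$. So if $\delta>r_L$, then $r_l<\delta\le\sqrt2\,r_l$ for some $l\le L$. The sum is therefore at least $2^{-3/2}(\delta(u,\mathcal C)^3-r_L^3)$, and Jensen's inequality proves (\ref{quant}).

Finally, put $a=2/\aout-1$. By (\ref{exponent}), the first inequality in (\ref{quant}) gives $a\ge2/D$. In the second, take $L=\lceil(\log4n)^2\rceil$, so that the subtracted term is smaller than any power of $n$. For each $a'<a$ we obtain $e_{4nL}\le n^{-a'/3+o(1)}$. Since $e_n$ is non-increasing, this gives $1/D\ge a/3$. The inequalities $2/D\le a\le3/D$ are equivalent to (\ref{dimlaw}). \myqed

\section{Conclusion}

The tail exponent $2$ was identified in \cite{hadfield} as the threshold shared by the Patnaik-Pearson dimension and HTSR. We have shown that it is also the exponent which a Gaussian ReLU layer produces, from every Gaussian point cloud with $0<\alpha<2$, and more generally from all square-integrable data whose directions have infinite quantization dimension. For Gaussian point clouds, whether another activation does the same is governed by its Gevrey regularity.

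Schulte and R\"ugamer \cite{sr} point out that Lipschitz layers cannot raise the Hausdorff dimension of the data, although spectral measures of dimension are seen to rise in early layers. Theorem \ref{thm_pp} gives a model in which the size of such a rise is known. When $\alpha<1$, one ReLU takes the Patnaik-Pearson dimension from a bounded value to within a power of $\log d$ of its maximum.

Our results concern representations under random weights, and make no claim about the spectra of trained weight matrices. The logarithms in (\ref{weyl}) also suggest that exponents fitted at moderate sizes will approach $2$ slowly. Two questions remain open. The first is the exact value of $\aout$ for tanh at $\alpha=1$, which Theorem \ref{thm_class} places in $[1,2)$. The second is whether the individual eigenvalues $s_n(T_{\ReLU})^2$ have order $n^{-1}(\log n)^{-1-3/\alpha}$.

\section{Appendix: Proof of Lemma \ref{lem_trig}}

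Let $\chi={\bf 1}_{[-L,L]}*\varphi$, so that $\sum_{j\in\mathbb Z}\chi(z+2Lj)=1$. Define
$$F_L(z)=\sum_{j\in\mathbb Z}(\sigma\chi)(z+2Lj).$$
This function is continuous, has period $2L$, and is bounded by $CL^A$. Its Fourier coefficients are $c_l=\widehat{\sigma\chi}(\omega_l)/(2L)$. By (\ref{cramer}),
$$\int(1+|z|)^A|\chi^{(k)}(z)|\,dz\le CL^{A+1}\sqrt{k!}\,.$$
Since $1/\beta\ge1/2$, Leibniz's rule gives $\int|(\sigma\chi)^{(k)}|\le CL^{A+1}(A+1)^k(k!)^{1/\beta}$. Hence, for every $k\ge0$,
$$|\widehat{\sigma\chi}(\omega)|\le CL^{A+1}\left(\frac{(A+1)k^{1/\beta}}{|\omega|}\right)^k.$$
The choice $k=\lfloor(|\omega|/(e(A+1)))^\beta\rfloor$ gives the stated bound on $c_l$. In particular the Fourier series converges uniformly to $F_L$.

For the approximation error, write
$$F_L(z)-\sigma(z)=\sum_{j\ne0}\chi(z+2Lj)\big(\sigma(z+2Lj)-\sigma(z)\big).$$
If $|z|\le L/2$ and $j\ne0$, then $z+2Lj$ lies at distance at least $|j|L/2$ from $[-L,L]$, so $\chi(z+2Lj)\le e^{-j^2L^2/8}$. Thus $|F_L-\sigma|\le Ce^{-cL^2}$ on this interval. Outside it, $|F_L-\sigma|\le C(1+|z|)^A$. Since $t$ has exponentially decaying tails, that region contributes at most $Ce^{-cL}$ to the norm in $L^2(\rho)$. \myqed

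\begin{thebibliography}{99}
\bibitem{as} M. Abramowitz and I. Stegun, {\it Handbook of Mathematical Functions}, National Bureau of Standards, 1964.
\bibitem{bach} F. Bach, Breaking the curse of dimensionality with convex neural networks, {\it J. Mach. Learn. Res.} 18 (2017).
\bibitem{bp} L. Benigni and S. P\'ech\'e, Eigenvalue distribution of some nonlinear models of random matrices, {\it Electron. J. Probab.} 26 (2021).
\bibitem{bb} A. Bietti and F. Bach, Deep equals shallow for ReLU networks in kernel regimes, {\it ICLR} (2021).
\bibitem{bs} M. Sh. Birman and M. Z. Solomyak, Estimates of singular numbers of integral operators, {\it Russian Math. Surveys} 32 (1977).
\bibitem{dfs} A. Daniely, R. Frostig and Y. Singer, Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity, {\it NeurIPS} (2016).
\bibitem{gl} S. Graf and H. Luschgy, {\it Foundations of Quantization for Probability Distributions}, Springer, 2000.
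\bibitem{hadfield} T. Hadfield, Patnaik-Pearson intrinsic dimension for internal representations of neural networks, arXiv:2606.19268 (2026).
\bibitem{kg} V. Koltchinskii and E. Gin\'e, Random matrix approximation of spectra of integral operators, {\it Bernoulli} 6 (2000).
\bibitem{mrs} A. Maloney, D. A. Roberts and J. Sully, A solvable model of neural scaling laws, arXiv:2210.16859 (2022).
\bibitem{setol} C. H. Martin and C. Hinrichs, SETOL: a semi-empirical theory of (deep) learning, preprint (2025).
\bibitem{htsr} C. H. Martin and M. W. Mahoney, Implicit self-regularization in deep neural networks: evidence from random matrix theory and implications for learning, {\it J. Mach. Learn. Res.} 22 (2021).
\bibitem{mccarthy} C. A. McCarthy, $c_p$, {\it Israel J. Math.} 5 (1967).
\bibitem{psg} A. Panigrahi, A. Shetty and N. Goyal, Effect of activation functions on the training of overparametrized neural nets, {\it ICLR} (2020).
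\bibitem{pxz} E. Paquette, K. L. Xiao and Y. Zhu, Power-law spectrum of the random feature model, preprint (2026).
\bibitem{pw} J. Pennington and P. Worah, Nonlinear random matrix theory for deep learning, {\it NeurIPS} (2017).
\bibitem{rbv} L. Rosasco, M. Belkin and E. De Vito, On learning with integral operators, {\it J. Mach. Learn. Res.} 11 (2010).
\bibitem{sr} R. Schulte and D. R\"ugamer, Rethinking intrinsic dimension estimation in neural representations, {\it AISTATS} (2026), arXiv:2604.20276.
\bibitem{simon} B. Simon, {\it Trace Ideals and Their Applications}, 2nd edition, American Mathematical Society, 2005.
\bibitem{srednicki} M. Srednicki, Entropy and area, {\it Phys. Rev. Lett.} 71 (1993).
\bibitem{stringer} C. Stringer, M. Pachitariu, N. Steinmetz, M. Carandini and K. D. Harris, High-dimensional geometry of population responses in visual cortex, {\it Nature} 571 (2019).
\bibitem{vershynin} R. Vershynin, {\it High-Dimensional Probability}, Cambridge University Press, 2018.
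\bibitem{wl} A. Wortsman and B. Loureiro, Kernel ridge regression under power-law data: spectrum and generalization, preprint (2025).
\end{thebibliography}

\end{document}
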